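# Sampling Binary Contingency Tables with Arbitrary Margins in Nearly Quadratic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm that, for any feasible row and column sums, generates an $n\times m$ binary contingency table within total variation distance $\varepsilon$ of uniform, using $(n+m)^2\log^{O(1)}((n+m)/\varepsilon)$ arithmetic operations. For square tables this is the time needed to write the table down, up to logarithmic factors. The annealing algorithm of Bezáková, Bhatnagar and Vigoda takes time $\tilde O(n^{11})$ on such tables, and the best bound we know for all margins is $O(n^5)$. We first show that every instance can be sampled piece by piece, where in each piece all matrices have short alternating paths. We then sample each piece by annealing a chain that flips single entries.

## 1 Introduction

A binary contingency table is a 0/1 matrix with prescribed row sums $r_1,\dots,r_n$ and column sums $c_1,\dots,c_m$. The uniform distribution on such tables is a standard null model in statistics and ecology. We want a sampler that works for all margins and whose running time is comparable to the size of the table.

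Polynomial time was first achieved through the permanent [14]. Bezáková, Bhatnagar and Vigoda [4] gave a direct annealing algorithm, with running time $O(n^{11}\log^5 n)$ on $n\times n$ tables. The recent $\tilde O(n^3)$ permanent algorithm of Chen, Guo, Vigoda and Yang [8] gives $\tilde O(n^6)$ through the usual reduction. Fu, Qin and Wang [13] proved the conjecture of Kannan, Tetali and Vempala [15] that the swap chain mixes rapidly for all margins. Their spectral gap bounds give $O(n^6)$ swaps, or time $O(n^5)$ if whole pairs of rows are resampled.

Much faster algorithms are known for sparse margins and for bounded regular degrees, see for example [1, 3, 18]. Arbitrary margins present two further difficulties. One table may contain dense, sparse and nearly frozen regions. Also, as stressed in [4], tables with two deficient lines may outnumber the correct tables exponentially.

**Theorem 1.** *There are an absolute constant $C$ and a randomized algorithm with the following property. Given any feasible margins for an $n\times m$ binary table and $0<\varepsilon<1/2$, the algorithm outputs a table with these margins whose distribution is within total variation distance $\varepsilon$ of uniform. It uses*
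$$O\big((n+m)^2\log^C((n+m)/\varepsilon)\big)$$
*operations, where real arithmetic, $\exp$, $\log$ and uniform random numbers have unit cost.*

For $n=m$ this is optimal in the worst case up to the logarithmic factor, since a uniform table can have entropy $\Theta(n^2)$. The bound is not nearly linear in $nm$ for very elongated tables, nor in the number of ones for sparse tables. The theorem concerns sampling rather than counting, and it does not allow forbidden cells. The exponent $C$ is large.

The main combinatorial result of [4] is that one particular greedy table has short alternating paths. We ask instead when *all* matrices have short alternating paths. The answer is governed by a parameter of the margins that we call depth. Rows separated by large depth turn out to be almost independent in a uniform table. This reduces the problem to instances of polylogarithmic depth, which we sample by relaxing the margins and annealing the number of violations.

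Several ingredients come from earlier work. Our Markov chain and its Bochner inequality are a case of a construction of Chen and Liu [9], which follows the method of [5]. They also learn external fields by convex optimization. We pass from spectral estimates to fast mixing through a super-Poincaré inequality, as Miao and Yin [16] do for matchings, although we derive the inequality differently. The independence of distant rows rests on the three-row inequality of [13] and the expansion of Caputo [7] used there.

Section 2 gives definitions and an outline. Section 3 treats depth and alternating paths. Sections 4 and 5 analyze the Markov chain and the annealing procedure. Section 6 reduces arbitrary margins to small depth, and Section 7 proves Theorem 1. Two proofs are deferred to Section 8.

## 2 Preliminaries

### 2.1 Definitions

Put $N=n+m$. Rows and columns are both called *lines*, and we order them so that $r$ and $c$ are nonincreasing. The set of tables is $\Omega=\Omega(r,c)$, written $\Omega(r)$ when only the row sums vary. For any 0/1 matrix $X$, the *defect* $\xi_u(X)$ of a line $u$ is its sum minus its prescribed sum, and $\|\xi\|=\sum_u|\xi_u|$. The letter $C$ and the symbols $\lesssim,\asymp$ refer to absolute constants.

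The *residual digraph* of $X$ has an arc from row $i$ to column $j$ if $X_{ij}=0$, and the opposite arc if $X_{ij}=1$. Its directed paths are the alternating paths of $X$.

For rows $a,b$, the *fibre* of $X$ consists of the matrices that agree with $X$ in the other rows and have the same sum $X_a+X_b$. Its members correspond to the ways of distributing between $a$ and $b$ the columns in which these rows differ. Let $\ell_{ab}$ be the number of columns with $X_{aj}=0$ and $X_{bj}=1$.

Suppose $\delta=r_a-r_b\ge0$ and $X$ is uniform on $\Omega(r)$. Counting within each fibre gives $\mathbf EX_{aj}\ge \mathbf EX_{bj}$ for every $j$, and
$$\frac{|\Omega(r+e_a-e_b)|}{|\Omega(r)|}=\mathbf E\,\frac{\ell_{ab}}{\ell_{ab}+\delta+1}.\tag{1}$$
Moreover, the law of the fibre under the new margins is its old law reweighted by the fraction on the right. The same statements hold for columns.

The Gale–Ryser *slack* is $s_k=\sum_j\min(c_j,k)-\sum_{i\le k}r_i$. For a set $I$ of $k$ rows, a set $J$ of columns and any table,
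$$\#\{\text{zeros in }I\times J\}+\#\{\text{ones in }I^c\times J^c\}=k|J|-\sum_{i\in I}r_i+\sum_{j\notin J}c_j\ \ge s_k.\tag{2}$$
Equality holds for $I=[k]$ and $J=\{j:c_j\ge k\}$.

### 2.2 High-level Description of the Algorithm

We divide the rows into consecutive bands and generate one band at a time. To generate a band, we sample a small table made of that band and the next five, and keep only its first band. The column sums of the small table come from an explicit rule, and its depth is polylogarithmic with high probability.

To sample the small table, we give every 0/1 matrix a weight that penalizes defects. A parameter $h$ controls the typical number of defects, and one field for each line balances excesses against deficits. We start from a greedy table. We then alternate between halving $h$ and improving the fields, until correct tables have constant probability.

### 2.3 Tools

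For a pair $\theta$ of rows, let $\Pi_\theta f=f-\mathbf E[f\mid\text{rows outside }\theta]$, under the uniform distribution on $\Omega$. For a set $I$ of rows let $Q_I=\sum_{\theta\subseteq I}\Pi_\theta$. We use three known results.

* **Three-row inequality** [13, Theorem 5.1 and proof of Lemma 4.1]. If $|I|=3$, then $Q_I^2\succeq Q_I$. If $\theta,\theta'$ are disjoint, then the projections $\Pi_\theta,\Pi_{\theta'}$ commute.
* **Maximum entropy** [2]. If no cell is constant on $\Omega$, there is a matrix $p_{ij}=1/(1+e^{-\psi_i-\psi_j})$ with margins $r,c$. If $\mathbf P_p$ makes the entries independent Bernoulli variables with these means, then $\mathbf P_p(\Omega)\ge e^{-CN\log N}$.
* **Matrix scaling** [11]. Suppose a nonnegative matrix with $z$ nonzero entries can be scaled to given margins by factors whose ratios are at most $\chi$. A scaling with error $\eta$ can then be found in time $\tilde O(z\log\chi\log^2(1/\eta))$.

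We also need the following lemma. Its proof, in Section 8, uses the recursive coupling of Chen and Gu [10].

**Lemma 2.** *Give each 0/1 matrix the weight $\prod_uw_u(\xi_u)$, where each $w_u$ is positive and log-concave on $\mathbf Z$. Fix a line $a$.*

*(i) For consecutive attainable values $k,k+1$, the laws conditioned on $\xi_a=k$ and on $\xi_a=k+1$ can be coupled so that $\|\xi-\xi'\|\le2$.*

*(ii) The law of $\xi_a$ is log-concave, and it remains so after division by $w_a$.*

Take $w_a$ and $w_b$ constant, and let all other weights tend to the indicator of $0$. Then (ii) gives
$$|\Omega(r+e_a-e_b)|\,|\Omega(r-e_a+e_b)|\le|\Omega(r)|^2.\tag{3}$$

## 3 Depth and Alternating Paths

**Definition 3.** An interval $[a,b]$ of rows is *separated* if $r_a>r_b$ and, for some $a\le k<b$,
$$s_k\le(r_a-r_b)\min(k-a+1,\,b-k).$$
The *depth* of an interval is the largest number of disjoint separated intervals inside it. The depth of the margins is that of $[1,n]$.

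A separated interval stays separated if it is enlarged or if the slacks decrease. We first show that small depth forces short paths in every matrix.

**Lemma 4.** *Let $r,c$ be feasible margins of depth $t$, and let $X$ be any 0/1 matrix. Choose a set of sources containing all rows with $\xi<0$ and all columns with $\xi>0$. Choose a set of sinks containing all rows with $\xi>0$ and all columns with $\xi<0$. If the residual digraph has a path from a source to a sink, then it has one of length at most $8t+20$.*

*If $X\in\Omega(r-e_a+e_b)$ with $a<b$, and the only source and sink are $a$ and $b$, then $t$ may be replaced by the depth of $[a,b]$.*

*Proof.* Run breadth-first search with the source columns at level 0 and the source rows at level 1. The levels $C_0,R_1,C_1,R_2,\dots$ alternate between columns and rows. Suppose the first sink appears in $R_z$ or $C_z$. Let $k_\tau=|R_1|+\dots+|R_\tau|$, and let $l_\tau$ be the number of columns outside $C_0,\dots,C_\tau$.

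For $1\le\tau<z$, cut the search just after $R_\tau$ or just after $C_\tau$. The explored set contains all sources and no sinks. Apply the count in (2), with $I$ the explored rows and $J$ the unexplored columns. The defects can only increase this count, so at least $s_{k_\tau}$ arcs leave the explored set. These arcs join consecutive levels. Hence
$$s_{k_\tau}\le|C_\tau|\min(|R_\tau|,|R_{\tau+1}|).$$
Rows in $R_1,\dots,R_\tau$ have ones in all $l_\tau$ later columns and are not sinks. Rows outside $R_1,\dots,R_{\tau+1}$ have ones only in those columns and are not sources. Therefore
$$r_{k_\tau}\ge l_\tau\quad(\tau\le z-1),\qquad r_{k_{\tau+1}+1}\le l_\tau\quad(\tau\le z-2).$$
Since $l_{\tau-1}-l_\tau=|C_\tau|$, the interval $[k_{\tau-1},k_{\tau+1}+1]$ is separated for $2\le\tau\le z-2$. The intervals with $\tau=5,9,\dots$ and $\tau\le z-5$ are disjoint. Thus $z\le4t+9$, and the path has length at most $2z$.

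In the second case, $r_a\ge l_1>l_2$ and $r_b\le l_{z-2}<l_{z-3}$. The chosen intervals lie in $[k_3+1,k_{z-3}]$, and hence in $[a,b]$. □

Call feasible margins *$\Lambda$-shallow* if the first assertion of Lemma 4 holds with $\Lambda$ in place of $8t+20$.

If $\xi(X)\ne0$, take exactly the defective lines as sources and sinks. The cells in which $X$ differs from any fixed table contain a path from a source to a sink. Flipping such a path lowers $\|\xi\|$ by 2. For $\Lambda$-shallow margins it follows that
$$\#\{X:\|\xi(X)\|=x\}\le N^{\Lambda x}|\Omega|.\tag{4}$$

Next we show that large depth forces rows to be nested.

**Lemma 5.** *If the margins are feasible and $[a,b]$ has depth $t\ge3$, then*
$$|\Omega(r-e_a+e_b)|\ge(3/2)^{t/2-2}|\Omega(r)|.$$
*In a uniform table, $\mathbf P(\ell_{ab}>0)\le N(2/3)^{t/2-2}$.*

*Proof.* Let $T_1<\dots<T_t$ be disjoint separated intervals in $[a,b]$, and put $z=\lfloor(t-1)/2\rfloor$. For $1\le i\le z$ choose $a_i$ with $a_i-1,a_i\in T_{2i}$ and $r_{a_i-1}>r_{a_i}$. Replace $a$ by the last row with the same sum, which changes none of the counts. Then $r^{(i)}=r-e_a+e_{a_i}$ is nonincreasing. It is feasible by (1), and its slacks exceed those of $r$ by at most 1.

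For $i\ge2$ put $\delta=r_{a_{i-1}}-r_{a_i}$. The interval $[a_{i-1},a_i]$ is separated, say at $k$. Apply the equality case of (2) to a uniform table in $\Omega(r^{(i)})$. In expectation, each row in $[a_{i-1},k]$ has at least as many zeros in $J$ as row $a_{i-1}$. Likewise, each row in $(k,a_i]$ has at least as many ones outside $J$ as row $a_i$. So
$$\mathbf E\ell_{a_{i-1}a_i}\le\frac{s_k+1}{\min(k-a_{i-1}+1,\,a_i-k)}\le2\delta.$$
The sums of these two rows now differ by $\delta-1$. By (1) and Jensen's inequality, $|\Omega(r^{(i-1)})|\le\frac23|\Omega(r^{(i)})|$. Equation (1) also gives $|\Omega(r)|\le|\Omega(r^{(1)})|$ and $|\Omega(r^{(z)})|\le|\Omega(r-e_a+e_b)|$. This proves the first assertion.

The second follows from (3) and (1), since the fraction in (1) is at least $1/N$ when it is nonzero. □

**Lemma 6.** *Let $c'=c+e_j-e_{j'}$, where $c_j\ge c_{j'}$ and no entry of $c$ lies strictly between these two. If $\Omega(r,c')$ is nonempty, then $|\Omega(r,c')|\ge N^{-12}|\Omega(r,c)|$.*

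*Proof.* Every $X\in\Omega(r,c)$ has a residual path from $j'$ to $j$. Take a shortest one, $j'=j_0,i_1,j_1,\dots,i_z,j_z=j$. Suppose $z\ge4$. As there are no shortcuts, the support of column $j_0$ is contained in that of $j_2$, which is contained in that of $j_z$. Rows $i_3$ and $i_2$ show that both containments are strict, a contradiction. Hence flipping at most six cells takes $X$ into $\Omega(r,c')$. □

The next two sections prove the following theorem.

**Theorem 7.** *Let $\Lambda$ be at least $\log N$ and at least a sufficiently large constant. Given $\Lambda$ and $\Lambda$-shallow margins, one can sample within total variation distance $Ne^{-\Lambda}$ of uniform in $N^2\Lambda^{O(1)}$ operations.*

## 4 The Markov Chain

In Sections 4 and 5, "poly" denotes a quantity bounded by a fixed power of $\Lambda$. Put
$$R=2\Lambda\log N,\qquad M=e^{\Lambda^3},\qquad\varepsilon_0=e^{-2\Lambda}.$$

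Construct one table greedily and find the strong components of its residual digraph. Any two tables differ by directed cycles. So the cells between components are forced, and $\Omega$ is a product over the components. Each component is $\Lambda$-shallow, because a path that leaves it cannot return.

It therefore suffices to sample one nontrivial component with error $e^{-\Lambda}$. From now on no cell is forced, every table has a strongly connected residual digraph, and $N\ge4$.

### 4.1 Classes and Weights

We first bound the maximum entropy parameters. Give row $i$ the potential $\psi_i$ and column $j$ the potential $-\psi_j$. The matrix $p$ is the mean of some random table. In that table, an arc along which the potential drops by more than $2\log N$ is present with probability at most $N^{-2}$. Hence some table has no such arc. Its residual digraph has diameter at most $\Lambda$, so we may normalize $\psi$ to have $\|\psi\|_\infty\le R$.

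To compute $\psi$, scale the cell–line incidence matrix. The targets are 1 for each cell, $r_i$ for row $i$, and $n-c_j$ for column $j$. The scaling factors of the lines are $e^{\psi_i}$ and $e^{-\psi_j}$. Near $\psi$, the Hessian of the dual entropy function is a Laplacian on $K_{n,m}$ with weights at least $e^{-O(R)}$. So a scaling with error $e^{-\text{poly}}$ determines the potentials to within $1/10$, up to a common shift. This costs $N^2\,\text{poly}$ operations.

Divide the rows, and separately the columns, into $O(R)$ intervals on which $\psi$ varies by at most 2. Call these *groups*. Within a group, bisect a piece $A$ with $|A|>1$ unless the group contains intervals $A^+$ and $A^-$ of length $|A|$ immediately before and after it. Only $O(1)$ pieces of each group are bisected at each scale. The final pieces are called *classes*, and there are $P=O(R\log N)$ of them.

A *block* is the product $A\times B$ of a row class and a column class. For each pair of groups choose $q$ such that $p_{ij}\asymp q$ and $1-p_{ij}\asymp1-q$ on their product. Write $q_1=q$ and $q_0=1-q$, and set
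$$D_{AB}=\min(q_0,q_1)\,|A||B|.$$

Given fields $\varphi\in[-R,R]^N$ and numbers $0<v_u\le1/4$, define a distribution on all 0/1 matrices by
$$\pi(X)=\frac1Z\,e^{\varphi\cdot\xi}\prod_uw_u(\xi_u),\qquad w_u(k)=\frac{v_u^{|k|}}{(|k|!)^{1/\log N}}.$$
Conditioned on $\xi$, the matrix is uniform. The function
$$F=\log(Z/|\Omega|)=-\log\pi(\Omega)$$
is convex in $\varphi$, with gradient $\mathbf E\xi$. The next lemma is proved in Section 8.

**Lemma 8.** *For some $K=O(\log^2N)$ the following hold.*

*(a) If each $f_u$ is 1-Lipschitz, then $\operatorname{Var}\sum_uf_u(\xi_u)\le K\,\mathbf E\|\xi\|$.*

*(b) $\mathbf E\|\xi\|\le KF$, and $\pi(\|\xi\|>K(3F+x))\le e^{-x}$ for all $x\ge0$.*

*(c) $\mathbf E|\xi_u|\le|\mathbf E\xi_u|+8v_u$ for every line $u$.*

Let $\kappa$ be a large constant times $P$, and put $v_0=1/(4\kappa)$ and $G=60\kappa RP$. The annealing parameter $h$ runs through $N^2,N^2/2,\dots$ and stops at the first value that is at most $1/G$. At *level* $h$, a line $u$ in class $A$ has
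$$v_u=\min(v_0,\,h/|A|).$$
At this level we also put
$$H_1=K(3Gh+2\Lambda),\qquad T=CH_1\log N,\qquad\zeta=e^{-2T}M^{-7}.$$
Since $h\ge1/(2G)$, each of $H_1$, $T$ and $\log(1/\zeta)$ is at most $h\,\text{poly}$.

### 4.2 Good Matrices

Let $H$ be $h$ times a sufficiently large fixed power of $\Lambda$. Choose absolute constants $C_0\ll C_2\ll C_1$. A block is *thick* if $D_{AB}\ge C_1NH$, and *thin* otherwise. It is *nearly thick* if $D_{AB}\ge C_1NH/2$, that is, if it is thick at the next level.

A matrix is *good* if it has the following properties, together with their versions for columns.

1. $\|\xi\|\le H$.
2. Let $i$ be a row in class $A$, let $J$ be an interval of columns within one group, and let $y\in\{0,1\}$. The number of entries equal to $y$ in $\{i\}\times J$ lies between $q_y|J|/C_0-C_0NH/|A|$ and $C_0q_y|J|+C_0NH/|A|$.
3. If $A\times B$ is nearly thick, then $\ell_{ab}\ge D_{AB}/(C_2|A|)\ge4H$ for all distinct $a,b\in A$.

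In a nearly thick block the additive errors in property 2 are absorbed. Each row of the block then has $\asymp q_y|B|$ entries equal to $y$, and each column has $\asymp q_y|A|$. All these counts exceed a large constant times $H$.

**Lemma 9.** *If $\|\varphi\|_\infty\le R$, all $v_u\le1/4$, and $F\le Gh$, then $\pi(X\text{ is not good})\le\zeta$.*

*Proof.* By Lemma 8, there is $H_2\le h\,\text{poly}$ such that $\|\xi\|\le H_2$ except with probability $\zeta/2$. Choose $H\gg RH_2+\log(N/\zeta)$. When $\|\xi\|\le H_2$,
$$\pi(X)\le e^{2RH_2}\,\mathbf P_p(X)/\mathbf P_p(\Omega)\le e^{2RH_2+CN\log N}\,\mathbf P_p(X).$$
Consider the number of ones, or of zeros, in a rectangle of consecutive lines, and let $\mu$ be its mean under $\mathbf P_p$. By Chernoff's bound, it lies in $[\mu/2-NH,\,2\mu+NH]$ except with $\mathbf P_p$-probability $2e^{-\Omega(NH)}$. So we may assume this for all such rectangles, at a cost of $\zeta/4$ under $\pi$.

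Now take rows $i,b$ with $r_i\le r_b$, and a set $J$ of columns that may depend on the other rows. Condition on the fibre and on both row sums, and suppose the sum of $i$ exceeds that of $b$ by at most $H$. If the rows differ in $k$ columns of $J$, the number of these given to $i$ is hypergeometric with mean at most $(k+H)/2$. By Hoeffding's inequality it is at most $2k/3+H$, except with probability $e^{-2H/3}$. In that case
$$\text{ones}_i(J)\le2\,\text{ones}_b(J)+3H,\qquad\text{zeros}_b(J)\le2\,\text{zeros}_i(J)+3H.\tag{5}$$
At a further cost of $\zeta/4$, assume (5) whenever $J$ is an interval, or the set of zeros of a third row within a class. Assume the same for columns.

Property 2 is trivial when $|A|=1$. Otherwise it follows by comparing row $i$ with each row of $A^+$ and $A^-$ and averaging (5).

For property 3, let $J$ be the set of zeros of row $a$ in $B$. By property 2, $|J|\gtrsim q_0|B|$, and each column of $J$ has $\gtrsim q_1|A|$ ones in $A^-$. So some row of $A^-$ has $\gtrsim D_{AB}/|A|$ ones in $J$. Comparing that row with $b$ by (5) finishes the proof. □

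### 4.3 Transitions

For a cell $e=(i,j)$, let $\tau_e=1$ if its block is thick, and $\tau_e=\max(N/h,1/v_0)$ otherwise. Define $\alpha_e,\beta_e$ by $\alpha_e+\beta_e=\tau_e$ and $\alpha_e/\beta_e=e^{\varphi_i+\varphi_j}$. Put
$$b_j(k)=\frac{w_j(k+1)}{w_j(k)},\qquad d_i(k)=\frac{w_i(k-1)}{w_i(k)}.$$
The chain runs in continuous time, with two kinds of transition:

1. A zero in cell $e$ becomes a one at rate $\alpha_eb_j(\xi_j)$.
2. A one in cell $e$ becomes a zero at rate $\beta_ed_i(\xi_i)$.

It is reversible for $\pi$. The function $b_j$ is nonincreasing and $d_i$ is nondecreasing. On attainable defects, the factor belonging to line $u$ lies in $[v_u/3,\,3/v_u]$. All rates lie in $[1/M,M]$.

Call $\varphi$ *admissible* at level $h$ if $\|\varphi\|_\infty\le R$, $F\le Gh$, and $\varphi$ varies by at most 1 on each class that meets a thick block.

**Theorem 10.** *Suppose $\varphi$ is admissible and the initial distribution has density at most $e^T$ with respect to $\pi$. After time poly, the chain is within total variation distance $\varepsilon_0$ of $\pi$. Except with probability $\varepsilon_0$, this run can be simulated in $N^2\,\mathrm{poly}$ operations.*

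### 4.4 Analyzing the Mixing Time

The idea is to differentiate a function repeatedly. Each derivative lives on a chain of the same kind, and each differentiation gains a fixed amount in the rate of decay.

Identify a matrix with its set of ones. For disjoint sets $S,Y$ of cells, define
$$\omega_S(Y)=\frac1{Z'}\prod_{e\in S}\alpha_e\beta_e\prod_{e\in Y}\alpha_e\prod_{e\notin Y\cup S}\beta_e\ \prod_iw_i(\xi_i(Y))\prod_jw_j(\xi_j(Y\cup S)),$$
where $Z'$ is chosen so that $\omega_\emptyset=\pi$. The *$S$-chain* flips the cells outside $S$ at the rates above, but reads column defects from $Y\cup S$. Write $-\mathcal L_S$ for its generator. Norms and inner products with subscript $S$ use the unnormalized measure $\omega_S$.

Direct substitution gives
$$\omega_{S+e}(Y)=\omega_S(Y)\cdot(\text{rate of adding }e)=\omega_S(Y+e)\cdot(\text{rate of removing }e).\tag{6}$$
With $\nabla_ef(Y)=f(Y+e)-f(Y)$, the Dirichlet form is therefore
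$$\mathcal E_S(f)=\sum_{e\notin S}\|\nabla_ef\|_{S+e}^2.$$
By (6), $\omega_S\le M^{|S|}\pi$, and the total mass of $\omega_S$ is at least $M^{-2|S|}$.

For $e=(i,j)\in S$, define a function on the states of the $S$-chain by
$$V_e(Y)=\alpha_eb_j(\xi_j(Y\cup S))+\beta_ed_i(\xi_i(Y)).$$
The next lemma is the Bochner inequality behind [9, Theorem 1.14], with the second-order terms retained.

**Lemma 11.** *For every $S$ and $f$,*
$$\|\mathcal L_Sf\|_S^2\ge\sum_{e\notin S}\Big(\mathcal E_{S+e}(\nabla_ef)+\langle V_e\nabla_ef,\nabla_ef\rangle_{S+e}\Big).$$

*Proof.* Let $B_e$ and $D_e$ be the rates of adding and removing $e$. Expand the left side over ordered pairs of cells. The diagonal term for $e$ is
$$\sum_Y\omega_{S+e}(Y)\,\big(B_e(Y)+D_e(Y+e)\big)\,(\nabla_ef(Y))^2.$$

For $e\ne e'$, group the states into squares $Y,\,Y+e,\,Y+e',\,Y+e+e'$. At the two middle corners, the weight times the two rates equals $\omega_{S+e+e'}(Y)$. If this also held at the other two corners, the square would contribute $\omega_{S+e+e'}(Y)(\nabla_e\nabla_{e'}f)^2$. These contributions add up to $\sum_e\mathcal E_{S+e}(\nabla_ef)$.

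At the bottom corner a correction arises only when $e,e'$ share a column $j$. If that column has defect $k$, put $\sigma=1-b_j(k+1)/b_j(k)\ge0$. The total correction from this state and column is
$$\omega_S(Y)\,\sigma\sum_{e\ne e'}B_eB_{e'}\nabla_ef\,\nabla_{e'}f\ \ge\ -\omega_S(Y)\,\sigma\sum_e(B_e\nabla_ef)^2,$$
where the sums run over the empty cells of the column outside $S$. This lowers $B_e$ in the diagonal term to $(1-\sigma)B_e=\alpha_eb_j(k+1)$.

In the same way, the top corner needs a correction only for cells in a common row. It lowers $D_e(Y+e)$ to $\beta_ed_i(\xi_i(Y))$. What remains of the diagonal is $V_e$. □

In particular, every $S$-chain has spectral gap at least $1/M$. In a thick block $V_e$ is usually small. However, it is large when row $i$ has an excess or column $j$ has a deficit, and there are many two-step routes that shift a defect to these lines.

**Lemma 12.** *There is $\gamma\asymp h/H$ such that, whenever $e\in S$ and $|S|\le H$,*
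$$\gamma\|g\|_S^2\le H^{-1}\mathcal E_S(g)+\langle V_eg,g\rangle_S+M^{|S|}\zeta\|g\|_\infty^2.$$

*Proof.* If $e$ is in a thin block, then $V_e\ge1/3$ and the claim is immediate. Let $e=(i,j)$ lie in a thick block $A\times B$, and suppose first that $\beta_e\ge1/2$. By admissibility, $\beta\asymp1$ throughout the block. Since $|A|\ge H$, the rows of $A$ have $v=h/|A|$.

Let $Y$ be good. Choose $j'\in B$ with $(i,j')\notin Y\cup S$. Then choose $i'\in A$ with $(i',j')\in Y$ and $\xi_{i'}(Y)\le0$. By properties 1 and 2 there are $\gtrsim D_{AB}$ choices. Set
$$Y_1=Y-(i',j'),\qquad Y_2=Y_1+(i,j').$$
The definition of $\omega_S$ gives
$$\omega_S(Y_2)\,d_i(\xi_i(Y_2))=e^{\varphi_i-\varphi_{i'}}\,\omega_S(Y)\,d_{i'}(\xi_{i'}(Y))\gtrsim v\,\omega_S(Y).$$
Hence the conductances (6) of both steps are $\gtrsim v\,\omega_S(Y)$, and so is $\omega_S(Y_2)V_e(Y_2)$. We multiply
$$g(Y)^2\le3(g(Y)-g(Y_1))^2+3(g(Y_1)-g(Y_2))^2+3g(Y_2)^2$$
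by $v\,\omega_S(Y)$ and sum over all routes.

A given transition is the first step of at most one route. It is the second step of at most $H+1$ routes, because $i'$ must have a deficit in $Y_1$. Given $Y_2$, there are again at most $H+1$ choices of $i'$. The column $j'$ must then be a one of row $i$ and a zero of row $i'$, which leaves $O(D_{AB}/|A|)$ choices. Therefore
$$vD_{AB}\sum_{Y\text{ good}}\omega_S(Y)g(Y)^2\lesssim H\,\mathcal E_S(g)+\frac{HD_{AB}}{|A|}\langle V_eg,g\rangle_S.$$
Divide by $HD_{AB}/|A|$ and use $|A|/D_{AB}\le1/H$. The states that are not good have total weight at most $M^{|S|}\zeta$.

If $\alpha_e\ge1/2$, exchange rows with columns and zeros with ones. The route now adds a cell $(i',j')$ and removes $(i',j)$, where $\xi_{j'}(Y\cup S)\ge0$. Reading column counts from $Y\cup S$ changes them by at most $H$ in total, so the same estimates hold. □

**Lemma 13.** *For every integer $1\le k\le H$, with norms taken under $\pi$,*
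$$\mathcal E_\emptyset(f)\ge\frac{\gamma k}2\|f\|_2^2-M^{9k}\big(\|f\|_1^2+\zeta\|f\|_\infty^2\big).$$

*Proof.* Write $\Delta_S(f)=\|f\|_{1,S}^2+\zeta\|f\|_\infty^2$. This does not increase under the semigroup of the $S$-chain. By (6), $\sum_e\Delta_{S+e}(\nabla_ef)\le M^3\Delta_S(f)$.

Let $\lambda_j=\gamma k(1-(1-1/k)^j)$. We show by induction on $j$ that, for $|S|=k-j$,
$$\mathcal E_S(f)\ge\lambda_j\|f\|_S^2-M^{2k+7j}\Delta_S(f).$$
The case $j=0$ is trivial. Let $|S|=k-j-1$. In Lemma 11, apply the induction hypothesis to a fraction $1-1/k$ of each Dirichlet form, and Lemma 12 to the rest. As $\lambda_{j+1}=(1-1/k)\lambda_j+\gamma$, we get
$$\|\mathcal L_Sf\|_S^2\ge\lambda_{j+1}\mathcal E_S(f)-2M^{2k+7j+3}\Delta_S(f).$$
Apply this to $f_t=e^{-t\mathcal L_S}f$ and integrate over $0\le t\le M^2$. The result is
$$\mathcal E_S(f)\ge\lambda_{j+1}\big(\|f\|_S^2-\|f_{M^2}\|_S^2\big)-4M^{2k+7j+5}\Delta_S(f).$$
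The spectral gap $1/M$ and the bounds on the mass of $\omega_S$ give $\|f_{M^2}\|_S^2\le M^{2k}\Delta_S(f)$, since $e^{-2M}\le\zeta$. As $\lambda_{j+1}\le M$, the induction is complete. Finally, $\lambda_k\ge\gamma k/2$. □

*Proof of Theorem 10.* Let $f_t$ be the density at time $t$, and put $y=\|f_t\|_2^2\le e^T$. Note that $\Delta_\emptyset(f_t)\le2$. While $y\ge M^{18}$, apply Lemma 13 with $k=\lfloor\log y/(18\log M)\rfloor$. It gives $y'\le-\gamma ky+4\sqrt y$, and so
$$(\log y)'\le-\frac{\gamma\log y}{72\log M}.$$
After time poly we thus have $y\le M^{18}$, and hence $\mathcal E_\emptyset(f_t)\le M^{21}$.

Lemmas 11 and 12 also give
$$\frac d{dt}\mathcal E_\emptyset(f_t)\le-2\gamma\,\mathcal E_\emptyset(f_t)+M^3\zeta e^{2T}.$$
After a further time $t$, therefore,
$$\operatorname{Var}_\pi f\le M\,\mathcal E_\emptyset(f)\le M^{22}e^{-2\gamma t}+M^{-2}.$$
This is at most $\varepsilon_0^2$ for $t=\text{poly}$.

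It remains to count the jumps. A stationary run of length $t$ visits a matrix that is not good with probability at most $\zeta(1+tN^2M)$. Our run therefore stays good except with probability $\varepsilon_0/2$.

Call a jump *restoring* if it removes a one from a block with $q\le1/2$, or adds a one to a block with $q>1/2$. Jumps at a cell alternate, so the other jumps outnumber the restoring ones by at most $nm$.

Consider a good matrix and a row $i$ in class $A$. In a thin block with $q\le1/2$, the row has $O(NH/|A|)$ ones. In any block it has at most $N\le N^2/|A|$ ones. By the choice of $\tau_e$, its restoring removals have total rate at most $d_i(\xi_i)\,N^2\,\text{poly}/|A|$. Now $d_i\le1$ unless row $i$ has an excess, and at most $\min(|A|,H)$ rows of $A$ have one. So
$$\frac1{|A|}\sum_{i\in A}d_i(\xi_i)\le1+3\max(1/v_0,\,H/h)\le\text{poly}.$$
Sum over the classes, and treat the restoring additions in the same way by columns. The total restoring rate is at most $N^2\,\text{poly}$, and a Poisson tail bound controls the number of jumps.

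Each jump takes $O(\log N)$ operations. For this we store the $\beta$-weights of the ones of each row, the $\alpha$-weights of the zeros of each column, and the total rates of the lines in binary trees. □

## 5 Learning the Fields by Simulated Annealing

### 5.1 Existence of Simple Fields

Let $\mathcal S_h$ be the set of $\varphi\in[-R,R]^N$ that are nonincreasing on each class and constant on each class that meets a nearly thick block. It is a polytope. Its vertices take the values $\pm R$, with at most one step in each class.

**Lemma 14.** *At level $h$, some $\varphi\in\mathcal S_h$ has $F(\varphi)\le9\kappa RPh$.*

*Proof.* For the moment replace each $v_u$ by $\kappa v_u$, and let $\varphi^*$ minimize $F$ over $[-R,R]^N$. Write $g=\mathbf E\xi$. By optimality, $\varphi^*_u=-R\operatorname{sign}(g_u)$ whenever $g_u\ne0$.

By (4), $\sum_Xe^{-R\|\xi\|}\le(1+2N^{-2\Lambda})|\Omega|$. So the entropy of $\pi$ is at most $\log|\Omega|+R\,\mathbf E\|\xi\|+2N^{-2\Lambda}$. As $w_u\le1$, the number $\log Z$ is at most this entropy plus $\varphi^*\cdot g$. With Lemma 8(c) and $\sum_uv_u\le Ph$, we obtain
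$$F(\varphi^*)\le-R\|g\|+R(\|g\|+8\kappa Ph)+2N^{-2\Lambda}\le9\kappa RPh.$$

Next take two rows $a,b$ of one class, and put $t=\xi_a-\xi_b$ and $\delta=r_a-r_b$. On a fibre in which the rows differ in $k$ columns, the law of $t$ is proportional to
$$W(t)\,e^{(\varphi^*_a-\varphi^*_b)t/2}\,B(t),\qquad B(t)=\binom{k}{(k+\delta+t)/2},$$
where $W$ comes from $w_aw_b$ and is even. If $\delta\ge0$, then $B(t)\le B(-t)$ for $t\ge0$. So when $\varphi_a^*<\varphi_b^*$, exchanging the two fields does not increase $Z$. The same holds for columns. We may therefore take $\varphi^*$ nonincreasing on each class.

Suppose now that the class $A$ of $a,b$ meets a nearly thick block. We claim that $\varphi_a^*-\varphi_b^*\le\log\kappa$. If not, optimality gives $g_a\le0\le g_b$, and so $\mathbf Et\le0$.

On the other hand, $|\delta|\le\sum_j|p_{aj}-p_{bj}|\lesssim P\max_BD_{AB}/|A|$. On a fibre containing a good matrix, property 3 then gives
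$$\frac{B(t+2)}{B(t)}=\frac{k-\delta-t}{k+\delta+t+2}\ge\frac2\kappa\qquad(|t|\le H),$$
provided the constant in $\kappa$ is large enough. On such a fibre, each value $0<t\le H$ is at least twice as likely as $-t$. Also, $t=2$ is at least $\Omega(v_a^2)$ times as likely as $t=0$. By Lemma 9, $\mathbf Et\ge\Omega(v_a^2)-O(N\zeta)>0$, a contradiction. The same argument applies to columns.

Finally, on each class meeting a nearly thick block, replace $\varphi^*$ by one of its values there. Each field moves by at most $\log\kappa$. Returning from $\kappa v_u$ to $v_u$ compensates for this in the weight of every matrix. □

### 5.2 Bootstrapping

We improve the fields by the Frank–Wolfe method [12]. Suppose $\varphi$ is admissible and independent samples from $\pi$ are available. Put $\theta=1/(12K^2R^2)$. One step is as follows.

1. Average the defect vectors of poly samples to obtain $\hat g$.
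2. Find $s\in\mathcal S_h$ minimizing $\hat g\cdot s$, by scanning each class.
3. Replace $\varphi$ by $(1-\theta)\varphi+\theta s$.

By Lemma 9 and Hoeffding's inequality, poly samples estimate the sum of $\mathbf E\xi$ over every interval of lines to within $h/(4PR)$, except with probability $\varepsilon_0$. On this event $s$ minimizes $\nabla F\cdot s$ over $\mathcal S_h$ to within $h$. Convexity and Lemma 14 give
$$\nabla F\cdot(s-\varphi)\le Gh/6-F.$$
By Lemma 8, the first two derivatives of $F$ in a direction $x$ are at most $K\|x\|_\infty F$ and $K^2\|x\|_\infty^2F$ in absolute value. So $F$ grows by at most a factor 3 along the step, and Taylor's theorem gives
$$F_{\rm new}\le F+\theta(Gh/6-F)+6K^2R^2\theta^2F=(1-\theta/2)F+\theta Gh/6.$$
The new fields are therefore admissible.

After $O(\theta^{-1}\log R)$ steps we have $F\le Gh/2$, and $\varphi$ varies by at most 1 on each class meeting a nearly thick block. Halving $h$ cannot increase $F$, so these fields are admissible at the next level.

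At the first level no block is thick, and $\varphi=0$ is admissible because $Z\le2^{nm}$. At the end of the last level $F\le1/2$, so a sample from $\pi$ is a correct table with probability more than $1/2$.

### 5.3 Warm Starts and Proof of Theorem 7

Each sample is produced by one run of the chain, started where the previous run ended. The first run starts at the greedy table, whose point mass has density at most $2^{nm}\le e^T$.

The choice of fields uses the samples only through their defect vectors. Suppose that, given the earlier defect vectors, a run ends with law $\pi$. After we observe its defect vector $x$, the matrix is uniform subject to $\xi=x$. Its density with respect to the next target $\pi'$ is thus $1/\pi'(\xi=x)$.

There are at most $(2N+1)^{H_1}$ integer vectors of norm at most $H_1$. By Lemma 8, except with probability $2\varepsilon_0$,
$$\|x\|\le H_1\qquad\text{and}\qquad\pi(\xi=x)\ge\varepsilon_0(2N+1)^{-H_1}.$$
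Between runs each field moves by at most 1, and each $v_u$ falls by at most a factor 2. Also $Z\ge|\Omega|$, and the new fields are admissible. Hence
$$\pi'(\xi=x)\ge e^{-2H_1-Gh}\,\pi(\xi=x)\ge e^{-T}.$$

Theorem 10 therefore applies to the next run. By induction, we can couple the algorithm with one that receives exact samples, at a cost of $O(\varepsilon_0)$ per run.

After the last level we make up to $4\Lambda$ further runs and output the first correct table. If none appears, or if any computation exceeds its time bound, we output the greedy table. There are poly runs in all. So the cost is $N^2\,\text{poly}$, and the error is at most $\varepsilon_0\,\text{poly}\le e^{-\Lambda}$. Summing over the strong components proves Theorem 7. □

## 6 Sampling Band by Band

We return to arbitrary feasible margins. The first lemma says that nested sets of rows are nearly independent.

**Lemma 15.** *Partition the rows into $I_1,I_2,I_3$. Suppose that in a uniform table $\mathbf P(\ell_{ab}>0)\le\eta$ for all $a\in I_1$ and $b\in I_3$. Let $f$ and $W$ take values in $[0,1]$, with $f$ depending only on the rows in $I_1$ and $W$ only on those in $I_3$. Then*
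$$|\operatorname{Cov}(f,W)|\le2n\,\eta^{1/4}.$$

*Proof.* For every set $I$ of rows,
$$Q_I^2=\sum_{\theta\subseteq I}\Pi_\theta+\sum_{\substack{I'\subseteq I\\|I'|=3}}(Q_{I'}^2-Q_{I'})+\sum_{\substack{\theta,\theta'\subseteq I\\\theta\cap\theta'=\emptyset}}\Pi_\theta\Pi_{\theta'}.$$
Each term is positive semidefinite by the three-row inequality. With $Q=Q_{[n]}$, it follows that $Q_I^2\preceq Q^2$ and $Q\preceq Q^2$. The kernel of $Q$ consists of the constants, because swaps connect $\Omega$ [17].

Center $f$ and solve $Qg=f$, so that $\|g\|_2\le\|f\|_2\le1$. If $\theta$ misses $I_1$, then $\Pi_\theta f=0$. If $\theta$ joins $I_1$ to $I_3$, then $\|\Pi_\theta f\|_2\le\sqrt\eta$, since resampling a nested pair changes nothing.

Let $\bar f$ be the conditional expectation of $f$ given the rows in $I_3$. Since $Q_{I_1\cup I_2}\bar f=0$,
$$\|f\|_2^2=\langle f,Qg\rangle\le\langle f-\bar f,Q_{I_1\cup I_2}g\rangle+n^2\sqrt\eta\le\|f-\bar f\|_2\|f\|_2+n^2\sqrt\eta.$$
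Therefore
$$\|\bar f\|_2^2=\|f\|_2^2-\|f-\bar f\|_2^2\le2\|f\|_2\big(\|f\|_2-\|f-\bar f\|_2\big)\le2n^2\sqrt\eta.$$
As $\operatorname{Cov}(f,W)=\langle\bar f,W\rangle$, the lemma follows. □

Let $\eta=(\varepsilon/N)^C$ for a large constant $C$, and let $L$ be a sufficiently large integer of order $\log(1/\eta)$. Scan the rows from the top, and close an interval as soon as it becomes separated. Join every $L$ consecutive intervals into a *band*, with any leftover rows forming a last band. This takes $O(N^2)$ operations.

Let $n_t$ be the last row of band $t$. Put $n_t=0$ for $t\le0$, and $n_t=n$ from the last band on. Every band but the last has depth at least $L$. Every separated interval contains the last row of one of the closed intervals, so six consecutive bands have depth at most $6L$.

Call a table *banded* if $\ell_{ab}=0$ whenever a whole band lies between rows $a<b$. By Lemma 5, a uniform table is banded except with probability $\eta$. In a banded table, a column with a one after row $n_t$ has ones in all rows up to $n_{t-1}$.

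Fix a band $t$ and put $z=t+5$. We define artificial column sums $\bar u$ for the first $n_z$ rows. If $n_z=n$, take $\bar u=c$. Otherwise, let $u$ be the column sums of the first $n_z$ rows of a banded table. They satisfy:

* $u_j=c_j$ if $c_j\le n_{z-1}$;
* $u_j=n_z$ if $c_j\ge n_{z+1}$;
* $u_j\ge n_{z-2}$ for the remaining *middle* columns.

The total over the middle columns is thus determined by the margins. Let $\bar u$ follow the first two rules and divide this total as evenly as possible among the middle columns. Then $\bar u$ does not depend on the table. It is feasible by the column version of (1).

**Lemma 16.** *The laws of the first $n_t$ rows under the uniform distributions on $\Omega(r,c)$ and on $\Omega((r_1,\dots,r_{n_z}),\bar u)$ differ by $O(N^{16}\eta^{1/4})$ in total variation.*

*Proof.* We may assume $n_z<n$. Condition the original table on the column sums $u$ of its first $n_z$ rows. These rows are then uniform given $u$. At a cost of $\eta$, it suffices to compare $\bar u$ with a vector $u$ arising from a banded table.

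Call column $j$ *high* if $c_j\ge n_{z-2}$. Let $\mathcal U$ be the set of feasible column sums for the first $n_z$ rows that are at least $n_{z-2}$ on the high columns and equal to $c$ elsewhere. Both $u$ and $\bar u$ belong to $\mathcal U$.

Every member of $\mathcal U$ has the original slacks $s_k$ for $k\le n_{z-2}$. Let $I_1$ be the first $t$ bands, $I_2$ band $t+1$, and $I_3$ bands $t+2,\dots,z$. Apply Lemma 5 across bands $t+1$ and $t+2$. For each member of $\mathcal U$, except with probability $\eta$:

* every row of $I_1$ contains every row of $I_3$;
* every high column consists of ones on $I_1\cup I_2$.

For the second point, note that a high column has a one after row $n_{t+2}$. It follows that permuting the sums of the high columns changes the law of the rows in $I_1$ by at most $\eta$.

Sort the high entries of $u$ and of $\bar u$. The first vector dominates the second, so they are joined by at most $N^3$ covering steps in the dominance order, all within $\mathcal U$. By Brylawski's description of these steps [6], each joins vectors $u'$ and $u''=u'+e_j-e_{j'}$, where $u'_j\ge u'_{j'}$ are equal or adjacent in sorted order. Lemma 6 therefore applies.

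By (1), passing from $u'$ to $u''$ reweights the law of the other columns by a function $W\in[0,1]$ of $\ell_{jj'}$. Lemma 6 gives $\mathbf EW\ge N^{-12}$.

Let $f$ be the indicator of an event about the rows in $I_1$. Evaluate $f$ and $W$ as though columns $j,j'$ consisted of ones on $I_1\cup I_2$. This changes them with probability at most $\eta$ under either distribution. Now $f$ does not depend on those two columns, and $W$ depends only on the rows in $I_3$. Lemma 15 gives
$$|\mathbf E_{u''}f-\mathbf E_{u'}f|\lesssim N^{13}\eta^{1/4}.$$
Summing over the covering steps proves the lemma. □

## 7 Proof of Theorem 1

The algorithm generates the bands in order. Suppose the first $t-1$ bands have been generated, and put $z=t+5$.

1. Subtract their column sums from the vector $\bar u$ for band $t$. This gives margins for bands $t,\dots,z$, which we call the *window*.
2. Set aside the columns of the window that must be all zeros or all ones. Check that the window is feasible and that every remaining column satisfies $n_{t-2}<c_j<n_{t+6}$.
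3. Sample the window by Theorem 7 with $\Lambda=C\log^2(N/\varepsilon)$, and keep band $t$.

If a check fails, the algorithm outputs a greedy table for the original margins.

**The windows are shallow.** Suppose the first $t-1$ bands come from a uniform table $X$. Consider the true margins of $X$ on the rows of the window, and let $a,b$ be its first and last rows. If $a=b$, these margins have depth 0. Otherwise let $\rho$ be the factor by which their number of tables changes when one unit of row sum moves from $a$ to $b$. Summing over the rows outside the window and applying the second part of Lemma 4, we get
$$\mathbf E\rho\le\frac{|\Omega(r-e_a+e_b)|}{|\Omega(r)|}\le N^{2(48L+20)}.$$
By Markov's inequality and Lemma 5, the true margins have depth $O(\log^2(N/\varepsilon))$ except with probability $\eta$.

If $X$ is banded, its first $t-1$ bands consist of ones in the middle columns. The window used by the algorithm is then obtained from the true one by equalizing the middle columns. This preserves feasibility and can only increase the slacks, so it can only decrease the depth. Removing constant columns changes neither the slacks nor the differences between row sums. By Lemma 4 the window is $\Lambda$-shallow.

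The second check also succeeds when $X$ is banded. Columns with $c_j\le n_{t-2}$ are empty in the window, and columns with $c_j\ge n_{t+6}$ are full.

**Error.** Compare the algorithm with the process that draws each band from its true conditional law. The total variation distance between their outputs is at most the sum, over $t$, of the expected distance between the two conditional laws of band $t$. The expectation is over a true prefix.

If the window were sampled exactly, each term would be at most twice the bound in Lemma 16. Failed checks and windows that are not shallow add $O(\eta)$, and Theorem 7 adds $Ne^{-\Lambda}$. There are at most $N$ bands, so the total error is
$$O(N^{17}\eta^{1/4}+N^2e^{-\Lambda})\le\varepsilon.$$

**Running time.** Each row lies in at most six windows. By the check in step 2, each column is retained in at most eight. If window $t$ has $N_t$ lines, then $\sum_tN_t\le8N$. The calls to Theorem 7 therefore cost
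$$\sum_tN_t^2\Lambda^{O(1)}\le N^2\Lambda^{O(1)}.$$
Forming the windows and writing the output take $O(N^2\log N)$ further operations. □

## 8 Remaining Proofs

*Proof of Lemma 2.* View a matrix as the orientation given by its residual digraph. The in-degree of a row is its number of ones, and that of a column is its number of zeros. We work with orientations of an arbitrary graph, weighted by positive log-concave functions of the in-degrees.

Let $\mu'$ be obtained from such a measure $\mu$ by replacing $w_a(k)$ with $w_a(k-1)$. We claim that there is a coupling in which the in-degree vectors differ by $e_a-e_u$ for some vertex $u$, possibly $a$ itself. We use induction on the number of edges.

If $a$ is isolated, the two measures coincide. Otherwise, $w_a(k-1)/w_a(k)$ is nondecreasing, so the mean in-degree of $a$ is at least as large under $\mu'$. Hence some edge $\{a,b\}$ points to $a$ with at least as large a probability under $\mu'$. Couple this edge monotonically and delete it.

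If its two orientations agree, apply induction at $a$. If not, it points to $a$ under $\mu'$ and to $b$ under $\mu$. The remaining weights then agree at $a$ and differ by the same kind of shift at $b$. Induction at $b$ gives a total difference of $(e_a-e_b)+(e_b-e_u)$. This proves the claim, and (i) follows by letting $w_a$ tend to an indicator.

For (ii), let $m_k$ be the total weight of the orientations in which $a$ has in-degree $k$, omitting $w_a$. Attach two leaves of constant weight to $a$, and let the weight of $a$ tend to the indicator of $k+1$. By the claim, conditioning on the edge at one leaf pointing to that leaf makes the same event at the other leaf no more likely. Comparing odds gives $m_{k+1}/m_k\le m_k/m_{k-1}$. □

*Proof of Lemma 8.* We prove (a) for all $v_u\le1/2$. Put $\lambda=\log N$. Let $\nu$ be the law of $\xi_u$, and let $\mu$ be a mode of $\nu$. By Lemma 2(ii) and the form of $w_u$, the second difference of $-\log\nu$ at $k$ is at least $1/(\lambda(|k|+1))$. Moving away from the mode by $C\lambda\sqrt{|\mu|+1}$ therefore reduces $\nu$ by at least a factor $e$, wherever the move starts. So
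$$\operatorname{Var}\xi_u\lesssim\lambda^2(|\mu|+1)\,\nu(\xi_u\ne\mu).$$
If $\mu=0$, the right side is $O(\lambda^2\,\mathbf E|\xi_u|)$. If $\mu>0$, then $\nu$ is nondecreasing up to $\mu$. Hence $\nu(|\xi_u|<\mu/2)\le2\nu(\xi_u\ge\mu/2)$, and $\mathbf E|\xi_u|\ge\mu/6$. The case $\mu<0$ is symmetric. In all cases $\operatorname{Var}\xi_u\lesssim\lambda^2\,\mathbf E|\xi_u|$.

By Lemma 2(i), the conditional expectation of $\sum_{u'}f_{u'}(\xi_{u'})$ given $\xi_u$ is 2-Lipschitz. Its covariance with $f_u(\xi_u)$ is thus at most $2\operatorname{Var}\xi_u$. Summing over $u$ proves (a).

For (b), multiply every $v_u$ by $e^t$, where $t\le1/K$, and put $y(t)=\mathbf E\|\xi\|$. Then $F'=y$, and (a) gives $y'=\operatorname{Var}\|\xi\|\le Ky$. Since $F\to0$ as $t\to-\infty$,
$$F(0)=\int_{-\infty}^0y\,dt\ge\frac{y(0)}K,\qquad\log\mathbf Ee^{\|\xi\|/K}=\int_0^{1/K}y\,dt\le3F(0).$$
Markov's inequality completes (b).

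For (c), the sequence $\nu(k)/w_u(k)$ is log-concave, so it is nonincreasing in $|k|$ on at least one side of 0. On that side $\nu(k)\le v_u^{|k|}$, which contributes at most $4v_u$ to $\mathbf E|\xi_u|$. The difference $\mathbf E|\xi_u|-|\mathbf E\xi_u|$ is at most twice this contribution. □

## 9 Conclusions

Square binary contingency tables can be sampled almost uniformly, for all margins, in time nearly linear in their number of cells. The exponentially large hole ratios of [4] occur only across large depth, and across large depth the rows of a uniform table are nearly independent.

Three questions remain open. Can the running time be made nearly linear in $nm$ for all shapes, or in the number of ones? Can the number of tables be approximated equally fast? Does a comparable bound hold for subgraphs of an arbitrary bipartite graph, where rows can no longer be compared by exchanging their entries?
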